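\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\D}{\mathcal{D}_q}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\im}{\operatorname{Im}}

\title[Variance functions of $q$-exponential families]{Variance functions of arbitrary degree for $q$-exponential families}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The $q$-exponential families connect the Cauchy-Stieltjes Kernel families ($q=0$) to the natural exponential families ($q=1$). We prove that every polynomial which is positive at $0$ and has only negative real zeros is the variance function of such a family for $0\le q\le 1/2$. This holds for all $0\le q<1$ when the zeros $r_1\ge r_2\ge\cdots$ satisfy $\sum r_1/r_j\le 9$. We also obtain the powers $C(1+m)^p$ for all $C>0$ and real $p\ge2$, with $p\le9$ if $q>1/2$. For $-1<q<1$, we show that any real analytic $V$ with $V(0)>0$ gives a variance function $V/\lambda$ once $\lambda\ge C_V/(1-q)$. This order is exact for every polynomial of degree at least three that is not freely infinitely divisible.
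\end{abstract}

\maketitle

\section{Introduction}

A basic problem on natural exponential families (NEFs) is to recognize their variance functions. Morris \cite{Morris} found the quadratic ones, and Letac and Mora \cite{LM} the cubic ones. Feinsilver \cite{Feinsilver} and Hassairi and Zarai \cite{HZ} characterized these two classes by orthogonality properties of associated polynomials. In higher degree the measures are rarely explicit, and one relies on existence theorems. Bar-Lev's criterion \cite{BarLev} gives infinitely divisible families of every degree. The power variance functions of Tweedie \cite{Tweedie} and of Bar-Lev and Enis \cite{BE} include those of the positive stable laws.

The Cauchy-Stieltjes Kernel (CSK) families of Bryc \cite{Bryc} have a parallel theory, in which free convolution replaces classical convolution. Fakhfakh \cite{Fakhfakh} proved the analogue of Feinsilver's theorem, using the $q$-derivative at $q=0$. Bryc, Fakhfakh and M{\l}otkowski \cite{BFM} extended it to all degrees. They also found the cubic variance functions, and constructed examples of arbitrary degree by free multiplicative convolution.

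Both theories belong to the scale of $q$-exponential families of Bryc and Ismail \cite{BI}. These authors treated quadratic variance functions by means of the Al-Salam--Chihara polynomials, and they pointed out that their technique cannot go beyond degree two. Indeed, the associated polynomials then cease to be orthogonal, so that Favard's theorem no longer supplies a positive measure. The constructions used at $q=0$ and $q=1$ are not available either, because no convolution of probability measures is known to underlie the intermediate families.

The aim of this paper is to prove existence theorems in all degrees. We show that a zero of the candidate density would produce a solution of a $q$-difference equation which is analytic on too large a domain, and we exclude such a solution by a maximum principle. In Section 2 we introduce the associated polynomials and compute the Cauchy transform of the generating measure. In Section 3 we prove the main result: polynomials with negative zeros, and the real powers $(1+m)^p$ with $p\ge2$, are infinitely divisible variance functions for $0\le q\le1/2$. For $1/2<q<1$ we need a condition on the zeros, which allows arbitrarily high degree and always holds up to degree $9$. We do not know whether it can be removed. In contrast with both ends of the scale, powers slightly greater than $1$ are not infinitely divisible when $0<q<1$. We then turn to arbitrary polynomials and to all $-1<q<1$. We show that each variance function of degree at least three yields a CSK variance function, and we prove a $q$-analogue of a theorem of Bercovici and Voiculescu \cite{BV} with the optimal order in $1-q$.

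\section{Polynomials associated to $q$-exponential families}

We write $\C^+$ and $\C^-$ for the open upper and lower half-planes. Arguments of points of $\C^+$ are taken in $(0,\pi)$. The Cauchy transform of a measure $\nu$ is $G_\nu(s)=\int(s-x)^{-1}\nu(dx)$.

\subsection{NEFs, CSK families and $q$-exponential families}

Take a NEF with variance function $V$, and let $f(x,m)$ be the density of its member of mean $m$ with respect to its member of mean $0$. Then $\partial_mf=(x-m)f/V(m)$. For $-1<q<1$, Bryc and Ismail replace the derivative by
$$\D g(m)=\frac{g(m)-g(qm)}{(1-q)m},\qquad \D g(0)=g'(0).$$
Thus $\D m^n=[n]m^{n-1}$, where $[n]=1+q+\dots+q^{n-1}$. We put $[n]!=[1]\cdots[n]$.

Let $V(m)=\sum a_km^k$ be real analytic near $0$, with $a_0>0$, and set
$$u(m)=\frac{V(m)}{(1-q)m},\qquad z(m)=m+u(m).$$
The analytic solution of $\D f=(x-m)f/V(m)$ with $f(x,0)=1$ is
$$f(x,m)=\prod_{k\ge0}\frac{u(q^km)}{z(q^km)-x},$$
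where a factor is read as $1$ if $q^km=0$. Suppose that a compactly supported probability measure $\nu$ satisfies $\int f(x,m)\nu(dx)=1$ for real $m$ near $0$. Then the measures $f(x,m)\nu(dx)$ have mean $m$ and variance $V(m)$, and they form the \emph{$q$-exponential family} generated by $\nu$, see \cite[Section 3]{BI}. In this case we write $V\in\VV_q$. For $q=0$ these are the CSK families. A dilation of $\nu$ by $c>0$ replaces $V(m)$ by $c^2V(m/c)$.

The analogue of the J{\o}rgensen set is
$$\Lambda_q(V)=\{\lambda>0:\ V/\lambda\in\VV_q\}.$$
We call $V$ \emph{$q$-infinitely divisible} if $\Lambda_q(V)=(0,\infty)$. For NEFs this property expresses infinite divisibility, and for $q=0$ it expresses free infinite divisibility. By \cite[Proposition 4.3]{BI}, the set $\Lambda_0(V)$ contains $[\lambda,\infty)$ whenever it contains $\lambda$.

\subsection{The associated polynomials and the Cauchy transform}

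Define polynomials $P_n$ and an operator $X$ by
$$f(x,m)=\sum_{n\ge0}P_n(x)\frac{m^n}{[n]!},\qquad Xg(m)=mg(m)+V(m)\D g(m).$$
Since $Xf(x,\cdot)=xf(x,\cdot)$, we have
\begin{equation}\label{rec}
xP_n(x)=[n]P_{n-1}(x)+\sum_{k=0}^na_k\frac{[n]!}{[n-k]!}P_{n+1-k}(x).
\end{equation}
In particular $P_n$ has degree $n$. Let $\LL$ be the linear functional on polynomials with $\LL(1)=1$ and $\LL(P_n)=0$ for $n\ge1$. A functional is called positive if it is nonnegative on squares of real polynomials. Part (ii) of the next proposition is the $q$-form of the characterizations in \cite{Fakhfakh} and \cite{BFM}.

\begin{proposition}\label{moments}
The moments $\LL(x^n)=(X^n1)(0)$ are polynomials in $q$ and the $a_k$. Moreover:
\begin{itemize}
\item[(i)] $V\in\VV_q$ if and only if $\LL$ is positive. In this case $\LL$ is integration against $\nu$.
\item[(ii)] For $d\ge1$, the function $V$ is a polynomial of degree at most $d+1$ if and only if $\LL(P_kP_n)=0$ whenever $k\ge1$ and $n\ge2+(k-1)d$.
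\end{itemize}
\end{proposition}

\begin{proof}
For a polynomial $F$, apply $\LL$ coefficientwise to $F(x)f=F(X)f$. This gives
\begin{equation}\label{FX}
\sum_{n\ge0}\LL(FP_n)\frac{m^n}{[n]!}=F(X)1,
\end{equation}
and the formula for the moments follows. The operator $X$ is bounded on the space of bounded analytic functions on a small disc around $0$, so the moments grow at most exponentially. A positive $\LL$ is therefore given by a compactly supported probability measure. For $x$ in a compact subset of $\R$ and small real $m$, the series for $f$ converges uniformly and $f>0$. Termwise integration proves (i).

We have $X1=m$ and $X^21=m^2+V(m)$. If $\deg V\le d+1$, then $\deg X^k1\le1+(k-1)d$ for $k\ge1$, and \eqref{FX} gives the relations in (ii). Conversely, the relations with $k=1,2$ show that $m^2+V(m)$ has degree at most $d+1$.
\end{proof}

The orthogonality relations thus hold for formal reasons, and the difficulty lies in the positivity of $\LL$. We study it through the equation $(s-X)g=1$, that is,
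\begin{equation}\label{E}
(z(t)-s)\,g(t)=u(t)\,g(qt)-1,
\end{equation}
and through the function
\begin{equation}\label{Phi}
\Phi(m)=\sum_{n\ge0}\frac1{u(q^nm)}\prod_{k>n}\frac{z(q^km)-z(m)}{u(q^km)}.
\end{equation}
Suppose that $V$ is analytic on an open set which contains $0$ and is stable under multiplication by $q$. Locally uniformly on this set, the $k$-th factor in \eqref{Phi} is $1+O(|q|^k)$ and $1/u(q^nm)=O(|q|^n)$, for large $k$ and $n$. Hence $\Phi(m)\prod_{k\ge0}(V(q^km)/a_0)$ is analytic there. A solution of \eqref{E} which is analytic near $0$ is continued meromorphically to the same set by \eqref{E} itself.

\begin{lemma}\label{res}
For all $s,c\in\C$, equation \eqref{E} has a unique solution $g$ analytic near $0$ with $g(0)=c$. Suppose that $s=z(m)$, that $V(q^km)\ne0$ for $k\ge0$, and that $z(q^km)\ne s$ for $k\ge1$. Then
\begin{equation}\label{star}
u(m)g(qm)-1=u(m)f(s,qm)\,\bigl(c-\Phi(m)\bigr).
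\end{equation}
For small $m\neq0$ we have
\begin{equation}\label{G}
\sum_{n\ge0}\frac{\LL(x^n)}{z(m)^{n+1}}=\Phi(m).
\end{equation}
\end{lemma}

\begin{proof}
Equation \eqref{E} can be written
$$\frac{g(t)}{f(s,t)}=\frac{g(qt)}{f(s,qt)}-\frac1{u(t)f(s,qt)}.$$
By iteration, its solution is $g(t)=f(s,t)(c-S(t))$, where
$$S(t)=\sum_{n\ge0}\frac1{u(q^nt)f(s,q^{n+1}t)}.$$
If $s=z(m)$, then $\Phi(m)=S(m)=S(qm)+1/(u(m)f(s,qm))$, which gives \eqref{star}.

For small $m$, the number $s=z(m)$ exceeds the norm of $X$ in modulus. Then $g=\sum_n s^{-n-1}X^n1$ solves \eqref{E} on a fixed disc containing $m$. Taking $t=m$ in \eqref{E}, we see that the left side of \eqref{star} vanishes. So $g(0)=\Phi(m)$, which is \eqref{G}.
\end{proof}

The next two lemmas will be used in the proofs of Theorems \ref{main} and \ref{BVq}.

\begin{lemma}\label{test}
Let $\Omega\subset\C^+$ be a bounded open set containing all sufficiently small points of $\C^+$. Assume that $V$ and $\Phi$ are analytic on $\Omega$, that $V$ is continuous on $\overline\Omega$, that $\im z<0$ on $\Omega$, and that $z$ is real on $\partial\Omega\setminus\{0\}$. If $\liminf\im\Phi\ge0$ at every point of $\partial\Omega$, then $V\in\VV_q$.
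\end{lemma}

\begin{proof}
The map $z:\Omega\to\C^-$ is proper. A value of large modulus has exactly one preimage, which lies near $0$. Hence $z$ is a conformal bijection. By the minimum principle, $G=\Phi\circ z^{-1}$ has nonnegative imaginary part on $\C^-$. By \eqref{G}, it equals $\sum\LL(x^n)s^{-n-1}$ near infinity. Nevanlinna's representation shows that $G$ is the Cauchy transform of a probability measure with moments $\LL(x^n)$.
\end{proof}

\begin{lemma}\label{sign}
Let $\zeta\in\C^+$ be a simple zero of $z-x$, where $x$ is real. Let $q'$ range over the closed interval between $0$ and $q$. Denote by $\Phi_{q'}$ the function \eqref{Phi} formed with $q'$ and with the same $u$ and $z$. Assume that, for all such $q'$, the function $V$ is analytic and nonzero at the points $q'^k\zeta$, $k\ge0$, and that $z(q'^k\zeta)\ne x$ for $k\ge1$.

If $\im\Phi(\zeta)\le0$, then for some $q'\ne0$ in this interval the equation
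\begin{equation}\label{convex}
g(t)=w(t)\,g(q't)+\frac{1-w(t)}{x-t},\qquad w=\frac{u}{z-x},
\end{equation}
has a solution which is real analytic near $0$ and whose continuation is analytic at $\zeta$ and $\bar\zeta$.
\end{lemma}

\begin{proof}
The number $\Phi_{q'}(\zeta)$ depends continuously on $q'$, and $\Phi_0(\zeta)=1/u(\zeta)=1/(x-\zeta)$ lies in $\C^+$. So $c=\Phi_{q'}(\zeta)$ is real for some $q'\ne0$. Equation \eqref{convex} is \eqref{E} with $s=x$ and with $q'$ for $q$. Its solution with $g(0)=c$ is real near $0$ and analytic at $q'\zeta$. By \eqref{star}, the right side of \eqref{E} vanishes at $\zeta$. The singularity at $\zeta$ is therefore removable, and so is the one at $\bar\zeta$, by symmetry.
\end{proof}

\section{Existence of $q$-exponential families}

\subsection{Variance functions with negative zeros}

We first recall the situation at the two ends of the scale.

\begin{theorem}[\cite{BarLev,BE,Tweedie} and {\cite[Lemma 2.6]{BFM}}]\label{known}
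Let $V$ be a nonconstant polynomial with $V(0)>0$ whose zeros are all real and negative, or let $V(m)=(1+m)^p$ with $p\ge1$. Then $V$ is the variance function, near $0$, of an infinitely divisible NEF. It is also the variance function of a CSK family generated by a freely infinitely divisible law.
\end{theorem}

Our main result concerns the intermediate values of $q$.

\begin{theorem}\label{main}
Let
$$V(m)=C\prod_{j=1}^l(m-r_j)^{p_j},\qquad C>0,\quad 0>r_1>\dots>r_l,\quad p_j>0,$$
where either all the $p_j$ are integers or $p_1\ge2$. Let $0\le q<1$, and assume at least one of the conditions
$$\text{\rm(A)}\quad q\le\frac12,\qquad\qquad\text{\rm(B)}\quad\sum_{j=1}^lp_j\frac{r_1}{r_j}\le9.$$
Then $V$ is $q$-infinitely divisible. In particular $V\in\VV_q$, and the generating measure is determined by $G_\nu(z(m))=\Phi(m)$ for small $m\neq0$.
\end{theorem}

Since $C$ is arbitrary, it suffices to prove that $V\in\VV_q$. Put $N=\sum p_j$. If $N\le2$, then \eqref{rec} is a three-term recurrence with $a_2\ge0$, and Favard's theorem applies. We assume from now on that $N>2$.

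Put $r_*=r_1$ if $p_1\ge2$, and $r_*=r_2$ if $p_1=1$. With principal powers, $V$ is analytic off $(-\infty,r_*]$, and it extends continuously from $\C^+$ to $\R$. For $x>r_1$ and $t\in\C^+$, define
$$A(t)=\sum_jp_j\arg(t-r_j),\qquad \Psi(t)=A(t)-\arg t-\arg(t-x),$$
and let
$$\Delta_x=\{t\in\C^+:\Psi(t)<0\},\qquad J_x=(r_*,\max(0,x)).$$
Thus $\Psi$ is an argument of $\varrho(t)=V(t)/(t(t-x))$. The coefficient in \eqref{convex} is $w=\varrho/(\varrho+1-q)$. So the right side of \eqref{convex} is a convex combination on $\partial\Delta_x\cap\C^+$, and this is the reason for our choice of domain.

\begin{lemma}\label{two}
The set $\Delta_x$ is bounded and contains an upper half-neighborhood of each point of $J_x$. The function $V$ is real on $\overline{\Delta_x}\cap\R$. Let $\widetilde\Delta_x$ be the union of $\Delta_x$, its mirror image in $\R$, and $J_x$. Then $V(t)+(1-q)t(t-x)$ has exactly two zeros in $\widetilde\Delta_x$, counted with multiplicity, and none on its boundary.
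\end{lemma}

\begin{proof}
For large $t$ of argument $\theta$ we have $\Psi(t)=(N-2)\theta+O(|t|^{-1}\sin\theta)>0$. At each point of $J_x$ we have $\limsup\Psi\le-\pi$. So $\widetilde\Delta_x$ is bounded and open.

Let $t\le r_*$ belong to $\overline{\Delta_x}$. If $V(t)\ne0$, then $\Psi$ has the limit $(\sum_{r_j>t}p_j-2)\pi\ge0$ at $t$, and this limit must be $0$. Hence $V(t)\ge0$ and $\varrho(t)\ge0$. It follows that $V$ is real on $\overline{\Delta_x}\cap\R$, and that all boundary values of $\varrho$ on $\widetilde\Delta_x$ lie in $[0,\infty]$.

Consequently, for every $\kappa>0$, the function $V(t)+\kappa t(t-x)$ has no zero on the boundary, and its number of zeros in $\widetilde\Delta_x$ is independent of $\kappa$. For large $\kappa$ these zeros must be close to $\{0,x\}$, and there are exactly two zeros near this set. They lie between $0$ and $x$ if $x\ne0$, and they are asymptotic to $\pm i\sqrt{a_0/\kappa}$ if $x=0$. In both cases they belong to $\widetilde\Delta_x$.
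\end{proof}

Conditions (A) and (B) are used only in the following lemma.

\begin{lemma}\label{inv}
Under {\rm(A)} or {\rm(B)}, we have $q'\Delta_x\subset\Delta_x$ for all $x>r_1$ and $0<q'\le q$.
\end{lemma}

\begin{proof}
The hypotheses pass from $q$ to $q'$, so we may take $q'=q$. If $x\ge0$, then $\Psi$ increases along each ray from $0$, and the claim follows. Let $r_1<x<0$. Write $\theta=\arg t$, $\phi_j=\arg(t-r_j)$ and $\phi=\arg(t-x)$, so that $0<\phi_j\le\phi_1<\phi<\theta$.

\textit{Case} (A). Let $t\in\Delta_x$. Put $\alpha(y)=\arg(1+ye^{i\theta})$ and $Y=|t/x|$. Then $\phi=\alpha(Y)$ and $\phi_j=\alpha(|t/r_j|)$, with $|t/r_j|<Y$. Let
$$c=\max\{q,\ \alpha(qY)/\alpha(Y)\}<1.$$
Since $\alpha'(y)=\sin\theta/(1+2y\cos\theta+y^2)$, the derivative of $c\alpha(y)-\alpha(qy)$ has the sign of
$$(c-q)-2q(1-c)y\cos\theta-q(1-cq)y^2.$$
This quadratic is concave and is nonnegative at $0$. So the minimum of $c\alpha(y)-\alpha(qy)$ on $[0,Y]$ is attained at an endpoint, and is nonnegative. Therefore
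$$A(qt)\le cA(t)<c(\theta+\phi).$$
If $c=q$, the right side is less than $2q\theta\le\theta$. Otherwise it is less than $\theta+\alpha(qY)$. In both cases $\Psi(qt)=A(qt)-\theta-\alpha(qY)<0$.

\textit{Case} (B). Since $\Psi<0$ near $0$, it is enough to show that the radial derivative of $\Psi$ is positive wherever $\Psi=0$. With $h(y)=\sin y\,\sin(\theta-y)$, the law of sines gives
$$|t|\,\frac{\partial\Psi}{\partial|t|}=\frac1{\sin\theta}\Bigl(\sum_jp_jh(\phi_j)-h(\phi)\Bigr).$$
Suppose that this is nonpositive at a point where $\sum p_j\phi_j=\theta+\phi$. Put $\delta=\min(\phi,\theta-\phi)$, so that $h(\delta)=h(\phi)$ and $\theta+\phi\ge3\delta$. The function $h$ is symmetric about $\theta/2$ and increases on $[0,\theta/2]$. As $p_1\ge1$, we have $h(\phi_1)\le h(\delta)$. Since $\phi_1<\theta-\delta$, this forces $\phi_1\le\delta$.

The law of sines also gives $|t/r_j|=\sin\phi_j/\sin(\theta-\phi_j)$. By the Cauchy-Schwarz inequality and (B),
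$$\Bigl(\sum_jp_j\sin\phi_j\Bigr)^2\le\sum_jp_j\Bigl|\frac t{r_j}\Bigr|\cdot\sum_jp_jh(\phi_j)\le\frac{9\sin\phi_1}{\sin(\theta-\phi_1)}\,h(\delta)\le9\sin^2\delta.$$
On the other hand, the concavity of the sine gives
$$\sum_jp_j\sin\phi_j\ge\frac{\sin\delta}{\delta}(\theta+\phi)\ge3\sin\delta.$$
So equality holds, and every $\phi_j$ equals $\delta$. Then $Nh(\delta)\le h(\delta)$, which is absurd.
\end{proof}

The last lemma deals with the atoms of the generating measure.

\begin{lemma}\label{atoms}
Let $p_1=1$ and $q>0$, and put $t_k=r_1q^{-k}$. If $t_n>r_2$ and $z'(t_n)\le0$, then $\Phi$ has a simple pole at $t_n$ with negative residue.
\end{lemma}

\begin{proof}
Put $x=z(t_n)$ and $U(t)=V(t)/(t-r_1)$. The polynomial $U$ and all its derivatives are nonnegative on $(r_2,\infty)$. We first show that
\begin{equation}\label{below}
z(t)<x\qquad\text{for }t_n<t<0.
\end{equation}
We have $z(t)-r_1=(r_1-t)(y(t)-1)$, where $y(t)=-U(t)/((1-q)t)$ has positive derivative on $(r_2,0)$. Thus $z'=1-y+(r_1-t)y'$. If $n=0$, then $x=r_1$ and $y(r_1)\ge1$, which gives \eqref{below}. If $n\ge1$, then $y(t_n)>1$, so $x>r_1$. Since $z(r_2)=r_2<x$ and $z'(t_n)\le0$, the function $z-x$ has at least two zeros in $(r_2,t_n]$, counted with multiplicity. By Lemma \ref{two} it has none in $(t_n,0)$. As $z(0^-)=-\infty$, we get \eqref{below}.

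Consider the Newton polynomials $B_j(t)=\prod_{i<j}(t-t_i)$. From $B_j(qt)=q^jB_j(t)(t-t_j)/(t-t_0)$ we obtain $XB_j=(t+[j]U(t))B_j$. Hence
$$XB_j=z(t_j)B_j+\sum_{k>j}e_{kj}B_k,$$
where $e_{kj}$ is the divided difference of $t+[j]U(t)$ at $t_j,\dots,t_k$. For $k\le n$ we have $e_{kj}\ge0$ and $e_{k,k-1}\ge1$.

Let $g_s$ be the solution of \eqref{E} with $g_s(0)=0$. By \eqref{below}, $g_x$ is analytic on $(t_n,0]$. Let $Q=\sum_{k<n}c_kB_k$ interpolate $g_x$ at $t_0,\dots,t_{n-1}$, and put $T=1-(x-X)Q$. Since $u(t_0)=0$, equation \eqref{E} shows that $T(t_k)=0$ for $k<n$, and that $T(t_n)=1-u(t_n)g_x(qt_n)$. The coefficients of $B_0,\dots,B_{n-1}$ in $T$ therefore vanish:
$$(x-z(t_k))\,c_k=\delta_{k0}+\sum_{j<k}e_{kj}c_j,\qquad k<n.$$
By \eqref{below} and induction, all the $c_k$ are positive. So the coefficient $\delta_{n0}+\sum_{j<n}e_{nj}c_j$ of $B_n$ in $T$ is positive, and $T(t_n)$ has the sign $(-1)^n$ of $B_n(t_n)$.

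For $m\ne t_n$ close to $t_n$, formula \eqref{star} gives
$$\Phi(m)=\frac{1-u(m)g_{z(m)}(qm)}{u(m)f(z(m),qm)}.$$
The numerator tends to $T(t_n)$. The denominator has a simple zero at $t_n$, coming from the factor $u(q^nm)$. For $m$ slightly to the right of $t_n$, we have $u(q^km)>0$ when $k<n$ and $u(q^km)<0$ when $k\ge n$, while $z(q^km)<z(m)$ for all $k\ge1$. The denominator then has the sign $(-1)^{n+1}$, so the residue is negative.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
We apply Lemma \ref{test} to
$$\Omega=\{m\in\C^+:\ A(m)<\arg m,\ \im z(m)<0\}.$$
This set contains all small points of $\C^+$, and it is bounded because it lies in $\Delta_0$. The function $\Phi$ is analytic on $\C^+$, where $V$ has no zero. It remains to verify the two following facts.

$(a)$ At each real boundary point of $\Omega$, the function $z$ is real or has its pole, and $\liminf\im\Phi\ge0$.

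$(b)$ At each boundary point $\zeta\in\C^+$, the number $z(\zeta)$ is real and $\im\Phi(\zeta)>0$.

\smallskip
\textit{Proof of} $(a)$. We have $A<\pi$ on $\Omega$, whereas $\liminf A\ge2\pi$ at real points to the left of $r_*$. So these points are not in $\partial\Omega$. Neither is $r_*$. Indeed, if $p_1=1$, then $z$ is real analytic at $r_2$ with $z'(r_2)\ge1$, so $\im z>0$ at nearby points of $\C^+$. If $p_1\ge2$, then $\operatorname{Re}m>r_1$ on $\Omega$, and $z'(m)\to1$ as $m\to r_1$. Integrating $z'$ along vertical segments would give $\im z>0$ at points of $\Omega$ close to $r_1$.

Thus a real boundary point lies in $(r_*,\infty)$, where $z$ and $\Phi$ are real and meromorphic. If $\Phi$ is regular at this point, then $\im\Phi\to0$. Otherwise $p_1=1$, and $z'\le0$ at this point because $\im z<0$ on $\Omega$. For $q>0$ the point is one of the $t_n$, and Lemma \ref{atoms} applies. For $q=0$ it is $r_1$, where $\Phi=m/V(m)$ has negative residue. Finally, a simple real pole with negative residue makes a positive contribution to $\im\Phi$ on $\C^+$.

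\smallskip
\textit{Proof of} $(b)$. If $A(\zeta)=\arg\zeta$, then $u(\zeta)$ is real and $\im z(\zeta)=\im\zeta>0$, which is impossible. Hence $A(\zeta)<\arg\zeta$, and $x=z(\zeta)$ is real. Comparing arguments in $u(\zeta)=x-\zeta$ gives
$$A(\zeta)-\arg\zeta=\arg(\zeta-x)-\pi.$$
In particular $\arg(\zeta-x)>A(\zeta)\ge\arg(\zeta-r_1)$, so $x>r_1$. Also $\Psi(\zeta)=-\pi$, so $\zeta\in\Delta_x$. The two zeros in Lemma \ref{two} are therefore $\zeta$ and $\bar\zeta$.

Suppose that $\im\Phi(\zeta)\le0$. By Lemmas \ref{two} and \ref{inv}, we may apply Lemma \ref{sign}. It provides $q'\in(0,q]$ and a solution $g$ of \eqref{convex}, that is, of
$$g(t)=\frac{V(t)g(q't)-(1-q)t}{V(t)+(1-q)t(t-x)}.$$
The sets $\Delta_x$, $J_x$ and $\overline{\Delta_x}$ are stable under multiplication by $q'$. The only zero of the denominator in $\overline{\Delta_x}$ is $\zeta$, where $g$ is regular. Iterating the equation from a neighborhood of $0$, we find that $g$ is analytic on $\Delta_x\cup J_x$, continuous on $\overline{\Delta_x}$, and real on $\overline{\Delta_x}\cap\R$.

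Let $\mu$ be the minimum of $\im g$ on $\overline{\Delta_x}$. If $\mu<0$, it is attained at a boundary point $t\in\C^+$. There $0<w(t)<1$, and \eqref{convex} gives
$$\mu=w(t)\im g(q't)+(1-w(t))\im\frac1{x-t}>w(t)\mu>\mu.$$
So $\im g\ge0$ on $\Delta_x$. Since $g$ is real on $J_x$, it is nondecreasing on this interval, whose closure contains $x$ and $q'x$. Hence $\mathcal{D}_{q'}g(x)\ge0$. But \eqref{convex} also reads
$$\frac{1-q'}{1-q}\,V(t)\,\mathcal{D}_{q'}g(t)=(x-t)g(t)-1.$$
At $t=x$, where $V(x)>0$, this gives $\mathcal{D}_{q'}g(x)<0$. The contradiction proves $(b)$.
\end{proof}

\begin{corollary}\label{cor}
\begin{itemize}
\item[(i)] For $0\le q\le1/2$, the function $e^{\gamma m}\prod_{j\ge1}(1+\beta_jm)$ is $q$-infinitely divisible whenever $\gamma\ge0$, $\beta_j\ge0$ and $\sum\beta_j<\infty$. So is $(1+m)^p$ for every real $p\ge2$.
\item[(ii)] Let $V$ be as in Theorem \ref{main} and satisfy {\rm(B)}. The generating measures $\nu_q$, $0\le q<1$, depend weakly continuously on $q$. As $q\to1$, they converge to the centered member of the NEF with variance function $V$, provided that $V$ is a polynomial or a single power.
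\end{itemize}
\end{corollary}

\begin{proof}
By Proposition \ref{moments}, membership in $\VV_q$ is preserved when the Taylor coefficients converge to those of an analytic function which is positive at $0$. This and Theorem \ref{main} give (i). The moments of $\nu_q$ are polynomials in $q$. At $q=1$ they are those of the law in Theorem \ref{known}, since $X$ becomes $m+V\partial_m$. All these laws are determined by their moments, which gives (ii).
\end{proof}

In particular, for $2<p\le9$ the whole scale $0\le q<1$ carries analogues of the exponentially tilted stable law of index $(p-2)/(p-1)$. In view of Theorem \ref{known}, one might expect every $p\ge1$ to be admissible. This is false, so some restriction on non-integer exponents is needed in Theorem \ref{main}.

\begin{proposition}\label{gap}
For each $0<q<1$ there is $\varepsilon>0$ such that $(1+m)^p$ is not $q$-infinitely divisible for $1<p<1+\varepsilon$.
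\end{proposition}

\begin{proof}
Let $V=(1+m)^p$, $K_pg=\D(Vg)$ and $\rho_p(F)=(F(K_p)1)(0)$. As $\lambda\to0$,
$$\bigl((\lambda m+V\D)^{n+2}1\bigr)(0)=\lambda\rho_p(x^n)+O(\lambda^2).$$
The left side is $\lambda^{n+2}$ times the moment of order $n+2$ associated to $V/\lambda$. So $\rho_p$ is positive if $V$ is $q$-infinitely divisible.

Suppose that this holds along a sequence $p\downarrow1$. Write $K=K_1$. Since $K1=1$, the functional $\rho_1$ is evaluation at $1$. Hence
$$\sigma(F)=\frac{d}{dp}\rho_p\bigl((x-1)^2F\bigr)\Big|_{p=1}$$
is positive. Let $\ell(m)=\log(1+m)$ and $\tau(F)=(F(K)\ell)(0)$. The derivative of $K_p^n1$ at $p=1$ is $(K+\dots+K^n)\ell$, so $\sigma(F)=\tau(x(x-1)F)$. The moments of $\tau$ grow at most exponentially. Thus $\sigma$ is a compactly supported positive measure, and $G_\sigma$ differs by a polynomial from $s(s-1)H(s)$, where $H(s)=\sum\tau(x^n)s^{-n-1}$.

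Write $(a)_n=\prod_{0\le k<n}(1-aq^k)$ and $s=(1+1/v)/(1-q)$, with $v$ small. From $Km^n=[n]m^{n-1}+[n+1]m^n$ we get
$$\bigl((s-K)^{-1}m^n\bigr)(0)=\frac{[n]!}{\prod_{k=1}^{n+1}(s-[k])}=(1-q)\frac{v^{n+1}(q)_n}{(-qv)_{n+1}}.$$
We apply the $q$-binomial theorem $(ay)_\infty/(y)_\infty=\sum_j(a)_jy^j/(q)_j$ with $a=-qv$ and $y=q^{n+1}$, and sum against the Taylor coefficients of $\ell$. The result is
$$H(s)=(1-q)v\sum_{j\ge0}q^j\frac{(q^{j+1})_\infty}{(-q^{j+1}v)_\infty}\log(1+q^jv).$$
This formula continues $H$ analytically to $s\in\C^+$. Let $s\to1+q$ vertically. Then $v\to-q^{-2}$, and $s-1-q=(1+q^2v)/((1-q)v)$. Only the terms $j=0,1$ contribute to the limit
$$\lim\,(s-1-q)H(s)=\frac q{1-q}\log\frac q{1+q}<0.$$
So $\sigma$ has a negative mass at $1+q$, a contradiction.
\end{proof}

The following table records whether $(1+m)^p$ is infinitely divisible.

\medskip
\begin{center}
\begin{tabular}{|c|c|c|c|c|}
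\hline
exponent & CSK & $0<q\le1/2$ & $1/2<q<1$ & NEF\\ \hline
$p=1$ & yes & yes & yes & yes\\ \hline
$1<p<1+\varepsilon(q)$ & yes & no & no & yes\\ \hline
$2\le p\le9$ & yes & yes & yes & yes\\ \hline
$p>9$ & yes & yes & not decided & yes\\ \hline
\end{tabular}
\end{center}
\medskip

\subsection{Variance functions with arbitrary zeros}

We now allow $-1<q<1$ and make no assumption on the zeros. Beyond degree two, every polynomial $q$-exponential family is built on a CSK family.

\begin{theorem}\label{compare}
Let $V$ be a real polynomial of degree at least $3$ with $V(0)>0$. Then $V\in\VV_q$ if and only if the two following conditions hold:
\begin{itemize}
\item[(i)] $V/(1-q)$ is the variance function of a CSK family, generated by a measure $\nu_0$;
\item[(ii)] the function $\Phi(s-1/G_{\nu_0}(s))$ maps $\C^+$ into $\C^-$.
\end{itemize}
In this case the function in {\rm(ii)} is $G_\nu$. In particular $(1-q)\Lambda_q(V)\subset\Lambda_0(V)$.
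\end{theorem}

The assumption on the degree is needed. The symmetric Bernoulli law has $V(m)=1-m^2$ for every $q$, and (i) fails for it when $q>0$.

\begin{proof}
Let $d+1$ be the degree of $V$. The function $\Phi$ is meromorphic on $\C$. The rational function $z$ has a simple pole at $0$ and a pole of order $d\ge2$ at infinity. Let $m_0(s)$ be the branch of $z^{-1}$ which vanishes at infinity.

We claim that distinct branches $m_i$ of $z^{-1}$ give distinct functions $\Phi\circ m_i$. The monodromy group is transitive on the $d+1$ branches. A loop around infinity fixes $m_0$ and permutes the others cyclically, so the group is doubly transitive. If two of the functions $\Phi\circ m_i$ coincided, all of them would. Their common value would then be single valued, with at most poles at the finite critical values, and analytic at infinity by \eqref{G}. So it would be rational. Its denominator would be a nonzero polynomial $F$ with $\LL(x^nF)=0$ for all $n$, and \eqref{FX} would give $F(X)1=0$. This is impossible, since $X^k1$ has degree exactly $1+(k-1)d$ for $k\ge1$. The claim is proved.

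Suppose that $V\in\VV_q$. By \eqref{G}, every continuation $m$ of $m_0$ along a path in $\C^+$ avoiding the critical values satisfies $\Phi\circ m=G_\nu$. By the claim, the continuation is single valued. It is bounded near each critical value, so $m_0$ extends analytically to $\C^+$. It takes no real value there, and its behavior at infinity shows that it maps $\C^+$ into $\C^-$. Hence so does $1/(s-m_0(s))$.

The pair $(V/(1-q),0)$ has the same functions $u$ and $z$ as the pair $(V,q)$, and for it the right side of \eqref{G} is $1/u(m)=1/(z(m)-m)$. Nevanlinna's representation and Proposition \ref{moments} now give (i), with $m_0(s)=s-1/G_{\nu_0}(s)$. Condition (ii) follows from $\Phi\circ m_0=G_\nu$.

Conversely, (i) gives $m_0(s)=s-1/G_{\nu_0}(s)$ near infinity. Then (ii) and \eqref{G} show that $\LL$ is given by a probability measure.
\end{proof}

For $q=0$, the superconvergence theorem of Bercovici and Voiculescu \cite{BV} implies that any real analytic function sufficiently close to $1$ on a sufficiently large disc is a variance function; see \cite[Section 2.2]{BFM} for this use of their result. Nothing of the kind holds for NEFs, as the classification in \cite{LM} shows. We prove that the phenomenon persists for all $|q|<1$. Here an inequality in $L^2$ replaces the maximum principle.

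\begin{theorem}\label{BVq}
Let $V$ be analytic on a neighborhood of $\{|m|\le R\}$ and real on the real axis. Assume that $V(0)=1$ and that $|V(m)-1|\le1$ for $|m|\le R$. Then $V/\lambda\in\VV_q$ for all $-1<q<1$ and all
$$\lambda\ge\frac{16}{(1-q)R^2}.$$
\end{theorem}

\begin{proof}
After a dilation by $c=\sqrt{(1-q)\lambda}$, the functions attached to $V/\lambda$ become
$$u(m)=\frac{W(m)}m,\qquad z(m)=m+\frac1m+e(m),$$
where $W(m)=V(m/c)$ and $e(m)=(W(m)-1)/m$. Since $cR\ge4$, we have $|e|\le1/4$ for $|m|\le4$. Hence $W$ has no zero in $|m|<4$, and $\Phi$ is analytic there.

For $|m|\le2$, Cauchy's estimate gives $|e'(m)|\le1/8$. If moreover $m\in\C^+$, then
$$\Bigl|\frac{\im z(m)}{\im m}-1+\frac1{|m|^2}\Bigr|\le\frac18.$$
So the closure of $\Omega=\{m\in\C^+:|m|<2,\ \im z(m)<0\}$ does not meet the circle $|m|=2$, and $z$ is real on $\partial\Omega\setminus\{0\}$. At real boundary points $\im\Phi\to0$. By Lemma \ref{test}, it suffices to prove that $\im\Phi(\zeta)>0$ for $\zeta\in\partial\Omega\cap\C^+$.

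Such a point satisfies $7/8\le|\zeta|^{-2}\le9/8$, so the real number $x=z(\zeta)$ satisfies $|x|<5/2$. On the circle $|t|=4$ we then have $|u(t)|\le1/2$ and $|t-x|>3/2$. Consequently $|w|\le1/2$ on this circle. By Rouch\'e's theorem, $t(t-x)+W(t)$ has exactly two zeros in $|t|\le4$, namely $\zeta$ and $\bar\zeta$.

If $\im\Phi(\zeta)\le0$, Lemma \ref{sign} gives a function $g$, analytic on $|t|\le4$, such that
$$g(t)-a(t)=w(t)\bigl(g(q't)-a(t)\bigr),\qquad a(t)=\frac1{x-t}.$$
On the circle $|t|=4$, the Laurent series of $a$ contains only negative powers of $t$. So $a$ is orthogonal in $L^2$ to $g$ and to $g(q'\cdot)$. Since $\|g(q'\cdot)\|\le\|g\|$, we obtain
$$\|g\|^2+\|a\|^2\le\tfrac14\bigl(\|g\|^2+\|a\|^2\bigr),$$
which is impossible.
\end{proof}

\begin{corollary}
Let $V$ be a real polynomial of degree at least $3$, with $V(0)>0$, which is not freely infinitely divisible. There are constants $0<c_V\le C_V$ such that, for all $-1<q<1$,
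$$\Bigl[\frac{C_V}{1-q},\infty\Bigr)\subset\Lambda_q(V)\subset\Bigl[\frac{c_V}{1-q},\infty\Bigr).$$
The first inclusion holds, for a suitable $C_V$, for every real analytic $V$ with $V(0)>0$.
\end{corollary}

\begin{proof}
For the first inclusion, apply Theorem \ref{BVq} to $V/V(0)$ with $R$ small. For the second, apply Theorem \ref{compare} with $c_V=\inf\Lambda_0(V)$. This number is positive because $\Lambda_0(V)$ is a half-line different from $(0,\infty)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BarLev} S. K. Bar-Lev, Contribution to the discussion of B. J{\o}rgensen, \emph{Exponential dispersion models}, J. Roy. Statist. Soc. Ser. B 49 (1987), 153--154.

\bibitem{BE} S. K. Bar-Lev and P. Enis, \emph{Reproducibility and natural exponential families with power variance functions}, Ann. Statist. 14 (1986), 1507--1522.

\bibitem{BV} H. Bercovici and D. Voiculescu, \emph{Superconvergence to the central limit and failure of the Cram\'er theorem for free random variables}, Probab. Theory Related Fields 103 (1995), 215--222.

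\bibitem{Bryc} W. Bryc, \emph{Free exponential families as kernel families}, Demonstratio Math. 42 (2009), 657--672.

\bibitem{BFM} W. Bryc, R. Fakhfakh and W. M{\l}otkowski, \emph{Cauchy-Stieltjes families with polynomial variance functions and generalized orthogonality}, Probab. Math. Statist. 39 (2019), 237--258. Numbering as in arXiv:1708.05343.

\bibitem{BI} W. Bryc and M. E. H. Ismail, \emph{Approximation operators, exponential, $q$-exponential, and free exponential families}, arXiv:math/0512224.

\bibitem{Fakhfakh} R. Fakhfakh, \emph{Characterization of quadratic Cauchy-Stieltjes Kernel families by orthogonality of polynomials}, arXiv:1706.00704.

\bibitem{Feinsilver} P. Feinsilver, \emph{Some classes of orthogonal polynomials associated with martingales}, Proc. Amer. Math. Soc. 98 (1986), 298--302.

\bibitem{HZ} A. Hassairi and M. Zarai, \emph{Characterization of the cubic exponential families by orthogonality of polynomials}, Ann. Probab. 32 (2004), 2463--2476.

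\bibitem{LM} G. Letac and M. Mora, \emph{Natural real exponential families with cubic variance functions}, Ann. Statist. 18 (1990), 1--37.

\bibitem{Morris} C. N. Morris, \emph{Natural exponential families with quadratic variance functions}, Ann. Statist. 10 (1982), 65--80.

\bibitem{Tweedie} M. C. K. Tweedie, \emph{An index which distinguishes between some important exponential families}, in: Statistics: Applications and New Directions, Indian Statistical Institute, Calcutta, 1984, 579--604.

\end{thebibliography}

\end{document}
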